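# STABLE DELETION ON PATHS: THE BASE √7 IS OPTIMAL UNDER SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feature deletion is stable when its effect depends only weakly on which nonnegative $k$-sparse code explains the activation. If the Gram graph of the $m$ decoder columns is a path with positive correlations, the cheapest stable deletion containing a target is known to be computable in $O(m4^kk^3)$ arithmetic operations. We determine how far the base 4 can be lowered. A dominance rule gives $O(mk\,7^{k/2})$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm attains a base below $\sqrt7\approx2.646$ when costs are written in binary and the stability budget is part of the input. The hard instances have polynomially bounded budget and condition number. If the costs are also polynomially bounded, SETH still excludes every base below $2^{4/3}\approx2.520$. Unconditionally, for infinitely many $k$, a dynamic program that prunes without reading ahead must retain $7^{k/2}/k^{O(1)}$ boundary patterns. On stars, selection is W[1]-hard in $k$. The main construction turns the semidefinite constraints of a path into a memory that holds one of seven symbols in every four features.

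## 1 INTRODUCTION

An activation can have many sparse explanations in one dictionary, and subtracting a set of features can then have many outcomes. Anonymous (2027) measures this ambiguity by a stability modulus and asks for the cheapest enlargement of a target set whose deletion is stable. On a path Gram graph, stability can be checked one window of $2k$ features at a time. Their selection algorithm remembers essentially every binary pattern on a window, which costs a factor $4^k$. Each window test, however, is only a scalar recurrence. *How much of a window must an exact algorithm remember?*

Consider three features between two targets. Deleting the middle one and keeping its neighbors is never useful, because keeping all three is no more costly and no less stable. Seven patterns remain, and they occupy four positions of the path. Repeating this block suggests $7^{2k/4}$ patterns per window. We prove that this count gives the right exponential base, assuming SETH and allowing binary-encoded costs and an input-dependent stability budget.

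The algorithm is short, and most of the work is in the lower bound. A path has only one correlation per edge, shared by about $2k$ windows, so the constraints cannot be chosen independently. We make all windows nearly singular at once. Their tests then become linear inequalities whose coefficients are values of quadratic polynomials. A logarithmic number of features can cancel a sum of such polynomials. After this cancellation, an optimal mask is forced to copy its pattern from one stretch of the path to the next. Small changes to the correlations test one constraint on each copy.

**Relation to prior work.** The model, the window criterion and the $4^k$ algorithm are due to Anonymous (2027). Their hardness theorem concerns certification on general dictionaries, and we know of no earlier lower bound for selection on paths. Grouping Boolean variables into a larger alphabet, then carrying them past successive clause tests, follows Lokshtanov et al. (2018). Fomin et al. (2016) give SETH bounds for integer programs of small path-width, and Del Pia and Khajavirad (2026) prove box-constrained quadratic programming strongly NP-hard at treewidth two. Those reductions use constraint matrices or interaction graphs that a path dictionary does not supply. Separating words of equal Euclidean norm by linear inequalities goes back to Behrend (1946). Tridiagonal matrices with singular windows are classical in the theory of frieze patterns, where they correspond to polygons in the projective line (Morier-Genoud et al., 2013). We use that correspondence and the standard ground-state substitution. Our contribution is to turn their perturbations into a memory of the largest possible density.

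## 2 SEVEN PATTERNS PER FOUR FEATURES

Let $D$ have $m$ unit columns, and put $\Gamma=D^\top D$. A mask $w\in\{0,1\}^m$ *deletes* feature $j$ if $w_j=1$ and *keeps* it otherwise. Write $W=\operatorname{diag}(w)$. Given a budget $K>1$, the mask is *stable* if
$$\|DWh\|_2\le K\|Dh\|_2$$
for every $h$ with at most $k$ positive and at most $k$ negative entries.

An instance of **path deletion** consists of $k$, a rational $K^2>1$, a target set $T$, nonnegative integer costs $c_j$, and a rational tridiagonal Gram matrix with $\rho_j=\Gamma_{j,j+1}>0$. The task is to minimize $\sum_{j\notin T}c_jw_j$ over stable masks with $w_T=\mathbf 1$. Equivalently, we maximize the *profit*, the total cost of the kept features.

Theorem 6 of Anonymous (2027) states that $w$ is stable exactly when $K^2\Gamma-W\Gamma W$ is positive semidefinite (PSD) on every *window* of $\min(2k,m)$ consecutive indices. Call an edge *cut* if its endpoints have different mask values. Scaling the diagonal to one gives the equivalent test
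$$\Gamma^w[I]\succeq0\quad\text{for every window }I,\tag{1}$$
where $\Gamma^w$ is $\Gamma$ with each cut correlation multiplied by
$$1+\epsilon=K/\sqrt{K^2-1}.$$
Shrinking an off-diagonal entry of a tridiagonal PSD matrix preserves PSD, because reversing its sign is a congruence and the PSD cone is convex. In particular, removing cuts preserves stability.

**Theorem 1 (Faster selection).** *Path deletion can be solved in $O(mk\,7^{k/2})$ arithmetic operations.*

*Proof.* Call a pattern on an interval *reduced* if it deletes all targets and its zeros are consecutive within each maximal target-free run. Keeping every feature between two zeros of one run creates no cut and loses no profit. Hence some optimal mask is reduced.

A run of $g-1$ features has $1+\binom g2\le7^{g/4}$ reduced patterns. For $g=1,\dots,5$ the counts are $1,2,4,7,11$, and each later count exceeds its predecessor by a factor of at most $3/2<7^{1/4}$. The values of $g$ in a window, including those of empty runs, sum to at most $2k+1$. Each window therefore has $O(7^{k/2})$ reduced patterns.

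Test each pattern by tridiagonal elimination in $O(k)$ operations. Then find the cheapest sequence of passing patterns that agree on overlaps. A pattern has at most two predecessors, which a trie locates in $O(k)$ steps. Every such sequence is a stable mask, and every stable reduced mask gives such a sequence. □

## 3 A MATCHING COMPUTATIONAL LIMIT

SETH asserts that for every $\beta>0$ there is a clause width for which satisfiability on $n_0$ variables cannot be decided in $O((2-\beta)^{n_0})$ time (Impagliazzo and Paturi, 2001).

**Theorem 2 (Optimal base).** *Assume SETH, and let $1\le\alpha<\sqrt7$. No algorithm solves path deletion, with costs written in binary, in time $\alpha^k$ times a polynomial in the input length. This holds even if $K$, $1/\lambda_{\min}(\Gamma)$ and the denominators of $\Gamma$ are $m^{O(1)}$.*

The proof, in Section 4, uses two lemmas. The first supplies a hard problem. The second converts certain linear constraints into a path dictionary.

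### 3.1 An ordered packing problem

Fix an alphabet $\Omega$ of size $d\ge2$ and an injection $\phi:\Omega\to\mathbb Z$. An instance of **ordered packing** has a nonnegative integer $M\times n$ matrix $A$ with $A_{1j}\le\dots\le A_{Mj}$, an integer vector $b$, and a function $\psi:\Omega\to\mathbb Z$. It asks for
$$\max\Big\{\sum_j\psi(\sigma_j):\ \sigma\in\Omega^n,\ \ \sum_jA_{uj}\phi(\sigma_j)\le b_u\ \text{ for }1\le u\le M\Big\}.\tag{2}$$

**Lemma 3 (Hardness of ordered packing).** *Under SETH, (2) cannot be solved in time $\alpha^n(Mn)^{O(1)}$ for any $1\le\alpha<d$, even on feasible instances whose numbers have magnitude $O(Mn)$.*

Appendix B gives the proof.

### 3.2 Windows as linear capacities

A *layout* is an array of vertices with rows $r=0,\dots,R$ and an even number $F$ of columns. Vertex $(r,i)$ has a rational position $t_{r,i}$, strictly increasing in $i$ and nonincreasing in $r$. Masks on a layout always delete its first and last columns. An edge between row neighbors at positions $x<y$ carries the polynomial
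$$q_e(t)=\frac{(t-x)(t-y)}{y-x}.$$
The value of a polynomial at $\infty$ means its coefficient of $t^2$.

There are two kinds of *gates*, each with a *load* determined by the mask.

- If $t_{r-1,i}=t_{r,i}=p$, row $r$ has a gate at $p$. Its load is the sum of $q_e(p)$ over the cut edges to the right of $p$ in row $r-1$ and to the left of $p$ in row $r$.
- Every row has a gate at $\infty$. Its load is the sum of $q_e(\infty)$ over the cut edges of that row.

**Lemma 4 (Realizing a layout).** *Let $B\ge2$ be an integer bounding $R$, $F$, all $|t_{r,i}|$ and all reciprocal edge lengths. Give some gates rational capacities in $[1/B,B]$. In polynomial time one can construct a rational $K^2$ and a rational positive path Gram matrix, with $k=(F+4)/2$, as follows.*

*The path traverses the rows in order, with $O(1)$ extra vertices per row, some of which are called anchors. Extend a layout mask by keeping the anchors and deleting the other extra vertices. The extension is*

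1. *stable if every gate with a capacity $C$ has load at most $C-1/B$;*
2. *unstable if some gate with a capacity $C$ has load at least $C+1/B$.*

*Moreover, $K$, $1/\lambda_{\min}(\Gamma)$ and the denominators of $\Gamma$ are $B^{O(1)}$.*

Each gate corresponds to a window with an approximate null vector. The entries of that vector are distances from the gate, so a cut lowers its quadratic form by about $2\epsilon q_e(p)$. Appendix A proves the lemma, including positive definiteness of the whole Gram matrix.

When applying the lemma, we make the extra vertices other than anchors targets. Each anchor receives a cost exceeding the sum of all layout costs. The all-ones layout mask has zero loads and a stable extension, so every optimal mask keeps all anchors. We therefore discuss only layout masks and their profit.

## 4 A PATH THAT STORES AND COPIES A WORD

Take a feasible instance of (2) whose alphabet consists of the seven patterns in Table 1, with $\phi$ as listed there. **Throughout this section, edge polynomials, loads and capacities are multiplied by 8.**

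### 4.1 Cells, selector and counter

The layout has rows $0,\dots,4n+M$. We first give *nominal* positions, shared by all rows.

A *bit of weight* $a\ge64$ at an integer $x$ is a vertex at $x$ flanked by targets at $x\pm16/a$. It is *on* when kept. Its two cut edges then contribute exactly $a(t-x)^2$. From left to right, a row contains:

- a *counter*, consisting of bits at integers at most $-4$;
- targets at $-3,-2,-1$;
- targets at $0,15,\dots,15n$ and $15n+4$, together with $n$ *cells*, where cell $j$ has vertices at $15j-11$, $15j-3$ and $15j-1$;
- a *selector*, consisting of 21 bits at $15n+5,\dots,15n+25$;
- a target at $15n+26$, if needed to make $F$ even.

**Cells.** The four edges meeting cell $j$ have lengths $4,8,2,1$. At the *near* point $15j$ their polynomials equal $330,33,12,0$. At the *far* point $15j+4$ they equal $570,105,140,160$. At $\infty$ they equal $2,1,4,8$. Table 1 sums these values over the cut edges.

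| Pattern | Cut edges | Near | Far | $\ell$ (at $\infty$) | Copy score | Write score | $\phi$ |
|---|---|---|---|---|---|---|---|
| 111 | none | 0 | 0 | 0 | 0 | 0 | 0 |
| 011 | 1, 2 | 363 | 675 | 3 | 4 | 1 | 1 |
| 101 | 2, 3 | 45 | 245 | 5 | 2 | 2 | −13 |
| 001 | 1, 3 | 342 | 710 | 6 | 6 | 3 | −14 |
| 100 | 2, 4 | 33 | 265 | 9 | 3 | 6 | −7 |
| 000 | 1, 4 | 330 | 730 | 10 | 7 | 7 | −8 |
| 110 | 3, 4 | 12 | 300 | 12 | 1 | 4 | −22 |

Table 1: The seven cell patterns. Keeping the three vertices earns $4,2,1$ in the copy score and $1,2,4$ in the write score.

We use two properties, both read directly from the table.

- **(C)** A pattern with a higher copy score than $o$ has a larger near load or a larger far load than $o$.
- **(W)** If $o\ne110$, a pattern with a higher write score than $o$ has larger $\ell$ than $o$.

**Selector.** Because of the exception in (W), a cell is written in two steps. Put $o_0(\sigma)=111$ and $o_2(\sigma)=\sigma$. Put $o_1(\sigma)=\sigma$, except that $o_1(110)=111$. Fix a bijection $\nu:\Omega\to\{8,\dots,14\}$. The selector has three *banks* $s=0,1,2$. Bank $s$ has one bit for each $\sigma\in\Omega$, of weight
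$$100\nu(\sigma)-\ell(o_s(\sigma))\in[788,1400].\tag{3}$$

**Counter.** Let $P_r$ be the sum of the nominal polynomials of the cut cell edges and selector edges in row $r$. Let $U_r$ be the corresponding sum for the counter. For every mask, $P_r$ has integer coefficients of magnitude $O(n^3)$. Choose $\mu=O(\log n)$ so that these magnitudes are below $2^\mu$.

For each polynomial $f\in\{2^i,2^it,2^it^2:0\le i\le\mu\}$, reserve the next four unused consecutive integers $x,\dots,x+3$ below $-3$, and write
$$f=\sum_{j=0}^3\lambda_j(t-x-j)^2,\qquad\lambda_j\in\tfrac14\mathbb Z.$$
This is possible because the integer span of these squares contains $(t-x)^2$, $4(t-x)$ and $2$. Add a multiple of the null relation $(1,-3,3,-1)$ so that $(-1)^j\lambda_j\ge64$, and place bits of weights $|\lambda_j|$ at the four positions. All weights are polynomial in $n$. Switching from bits $\{1,3\}$ to bits $\{0,2\}$ adds exactly $f$.

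Let $U^0$ be the counter polynomial when every quadruple uses $\{1,3\}$, and set
$$Q=U^0+2^\mu(1+t+t^2).$$
By binary expansion, **the counter can realize $Q-P$ for every possible value $P$ of $P_r$.** It has $O(\log n)$ vertices, so
$$k=2n+O(\log n).\tag{4}$$

### 4.2 Stages and honest masks

A *bound $x$ at $p$* requires the nominal load of the gate at $p$ to be at most $Q(p)+x$. We now divide the non-target vertices into ordered *stages*, each with an integer score. Every vertex not assigned to a stage is a target. In particular, row 0 consists of targets. Rows are taken in increasing order, and row $r\ge1$ has the following stages.

1. **Balance** the counter. Impose bound 0 at $-3,-2,-1$. The score is $4\sum_{p=-3}^{-1}U_r(p)$.
2. **Copy** each cell $j$ with $4j\le r$, one stage per cell, from left to right. Impose bound 0 at its near and far points, and use its copy score.
3. If $r=4j-3$ with $j\le n$, **guess** on bank 0. Impose bound 1400 at $\infty$. The score is the number of bits that are on.
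4. If $r=4j-3+s$ with $j\le n$ and $s\in\{1,2\}$, impose bound 0 at $\infty$. First **select** on bank $s$, where bit $\sigma$ scores $\nu(\sigma)$. Then **write** cell $j$, using its write score. For $s=2$, also impose bound 12 at the near point of cell $j$.

A mask is *honest for* $\sigma\in\Omega^n$ if it does the following. Every counter satisfies $U_r=Q-P_{r-1}$. In row $4j-3+s$, for $s=0,1,2$, bank $s$ has only bit $\sigma_j$ on and cell $j$ holds $o_s(\sigma_j)$. In all later rows, cell $j$ holds $\sigma_j$. Every word has an honest mask.

**Lemma 5 (The first deviation loses score).** *Honest masks satisfy all bounds. Suppose a mask satisfies all bounds and agrees with an honest mask before some stage. Then it either agrees with some honest mask through that stage, or scores strictly less there than the original honest mask.*

*Proof.* The balance bounds say that $U_r(p)\le(Q-P_{r-1})(p)$ at three points. The largest score requires three equalities, and these force equality of the quadratics.

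Once $U_r=Q-P_{r-1}$, the nominal load at any gate $p\ge0$, including $\infty$, equals
$$Q(p)+P_r^{<p}(p)-P_{r-1}^{<p}(p),\tag{5}$$
where $P^{<p}$ includes only the edges to the left of $p$. Correctly copied cells cancel in (5). The far point of a cell is an endpoint of the next edge, so that edge contributes zero there.

The copy bounds therefore say that the new pattern has no larger near load and no larger far load than the old one. The old pattern is allowed, and by (C) it is the unique best choice.

In a guess row, the preceding selector is off and all existing cells have been copied. The bound allows any one bit of bank 0, but no two. The best choices are exactly the honest ones.

In a select row, (3) shows that the selector and cell $j$ of the preceding row have total load $100\nu(\sigma_j)$ at $\infty$. Their new total cannot exceed this. Since $\ell\ge0$, at most one bit is on, and its $\nu$-value is at most $\nu(\sigma_j)$. Thus bit $\sigma_j$ is uniquely best.

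With that bit on, the pattern $o$ of cell $j$ must satisfy $\ell(o)\le\ell(o_s(\sigma_j))$. By (W), the honest pattern is uniquely best unless it is 110. In that case $s=2$ and the preceding pattern is 111. The near bound of 12 then allows only 111 and 110, and 110 scores more. In all other cases with $s=2$, the honest pattern is unchanged and satisfies the near bound. □

### 4.3 Testing the stored word

Rows $0,\dots,4n$ use their nominal positions. In row $4n+u$, move the second and third vertices of cell $j$ left by $8x$ and $x$, respectively, where $x=\tau A_{uj}$ and $\tau>0$ is small. The ordering of $A$ makes positions nonincreasing from row to row. No vertex carrying a bound moves.

The four edge values at $\infty$ become
$$\Big(2,\ \frac8{8-8x},\ \frac8{2+7x},\ \frac8{1+x}\Big)=(2,1,4,8)+x\,(0,1,-14,-8)+O(x^2).$$
Summing the linear coefficients over the cut edges gives the column $\phi$ of Table 1. For an honest mask, the actual load at $\infty$ in this row is therefore
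$$Q(\infty)+\tau\sum_jA_{uj}\phi(\sigma_j)+O\big(n\tau^2\max_jA_{uj}^2\big).\tag{6}$$
Give this gate capacity $Q(\infty)+\tau(b_u+\frac12)$. Give a gate with bound $x$ at $p$ the capacity $Q(p)+x+\frac18$.

Choose $\tau=(Mn)^{-O(1)}$ small enough that every capacity is at least $1/8$ and the error in (6) is below $\tau/4$. Also require actual and nominal loads to differ by less than $1/16$, for every mask and every gate with a bound. Nominal loads at these gates lie in $\frac14\mathbb Z$. Lemma 4 now applies with $B=(Mn)^{O(1)}$ and gives:

- every stable mask satisfies all bounds;
- an honest mask for $\sigma$ is stable exactly when $\sigma$ is feasible in (2).

### 4.4 Costs

Earlier stages will receive much larger weights than later ones. These weights alone would favor some words over others, so we cancel that preference when each symbol is guessed.

Number the stages $1,\dots,H$, and let $i_j$ be the guess stage for cell $j$. The honest score at stage $i$ has the form
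$$\gamma_i^0+\sum_j\gamma_{ij}(\sigma_j),\qquad\gamma_{ij}=0\ \text{ unless }i>i_j,$$
with integer terms. For a balance stage, this holds because $P_{r-1}$ is a sum of contributions from symbols already guessed. A guess stage always scores 1. Every other stage depends on one earlier guess.

Let $G=(Mn)^{O(1)}$ be an integer bounding all possible scores, all $|\gamma_{ij}|$ and $|\psi|$. Put $Z=30Gn$. Every stage score is a sum of positive integer contributions from kept vertices. Give each vertex of stage $i$ a cost equal to $Z^{H+1-i}$ times its contribution. To the cost of bit $o\in\Omega$ in stage $i_j$, add
$$\chi_j(o)=\psi(o)-\sum_{i>i_j}Z^{H+1-i}\gamma_{ij}(o).$$
Since $|\chi_j|\le3GZ^{H-i_j}$, all costs remain positive. They have polynomially many bits.

*Proof of Theorem 2.* An honest mask for $\sigma$ has profit $\Pi_0+\sum_j\psi(\sigma_j)$, where $\Pi_0=\sum_iZ^{H+1-i}\gamma_i^0$. Any two honest profits thus differ by at most $2Gn$.

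Consider a stable mask that is not honest. Let $i$ be the first stage through which it agrees with no honest mask, and compare it with an honest mask that agrees before stage $i$. By Lemma 5, it loses at least $Z^{H+1-i}$ in weighted score at stage $i$. Later stages recover at most $2GZ^{H-i}$.

The corrections $\chi_j$ differ only when $i_j\ge i$. For each such $j$, at most seven bits are on in one mask and one in the other. The corrections therefore recover at most $24GnZ^{H-i}$. The net loss is at least $4Gn$, so the mask earns less than every honest mask.

The packing instance is feasible, so some honest mask is stable. It follows that every optimal mask is honest, and the optimal profit is $\Pi_0$ plus the value of (2).

By (4), an algorithm of base $\alpha<\sqrt7$ would solve (2) in time $(\alpha^2)^n(Mn)^{O(1)}$, contradicting Lemma 3. Finally, $m\ge Mn$, so Lemma 4 gives the stated numerical bounds. □

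## 5 TABLE SIZE, SMALL COSTS, AND STARS

The same construction limits dominance rules without any complexity assumption.

**Corollary 6 (Unconditional table size).** *For every $n$ there are $7^n$ instances of path deletion with the same $k=2n+O(\log n)$, budget, targets and costs, and with a common prefix of the Gram matrix. Optimal masks of different instances always differ on the last $2k-1$ vertices of this prefix. Hence a list of boundary patterns that contains an optimal one for every continuation has size at least $7^{k/2}/k^{O(1)}$.*

*Proof.* Fix $\sigma^*\in\Omega^n$ and take $\psi=\phi$. Start with the inequality $\sum_j\phi(\sigma_j)\le\sum_j\phi(\sigma_j^*)$, followed by the $n$ inequalities $\phi(\sigma_j)\le\phi(\sigma_j^*)$. Add $u$ times the original first inequality to the $u$th. The resulting system is ordered.

The word $\sigma^*$ is feasible, so every optimum makes the first inequality tight. It then satisfies all the original inequalities, and must equal $\sigma^*$.

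Only $b$ depends on $\sigma^*$. Use common values of $\tau,B,G$ in Section 4. By the construction in Appendix A, the instances coincide through the last layout vertex of row $4n$. In that row, every optimal mask displays $\sigma^*$. □

Most of the exponential base persists with small costs.

**Theorem 7 (Polynomially bounded costs).** *Assume SETH, and let $1\le\alpha<2^{4/3}$. Path deletion cannot be solved in time $\alpha^km^{O(1)}$, even if the costs, $K$, $1/\lambda_{\min}(\Gamma)$ and the denominators of $\Gamma$ are all $m^{O(1)}$.*

The proof, in Appendix C.1, stores two bits in every three vertices. At that density the profit can be proportional to the load, so no hierarchy of costs is needed.

Certification is polynomial on every forest (Anonymous, 2027, Theorem 5). Unless FPT = W[1], selection on forests has no algorithm running in time $f(k)$ times a polynomial, for any computable $f$.

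**Proposition 8 (Stars).** *With costs written in binary and $K^2$ part of the input, minimum-cost stable deletion is W[1]-hard in $k$ on star Gram graphs, even when the center is the only target.*

Appendix C.2 gives the reduction.

## 6 SCOPE AND LIMITATIONS

**Limitations.** Theorems 2 and 7 assume SETH and concern exact optimization. Their budget $K$ grows polynomially, and their stability margins are inverse polynomial. They do not address fixed $K$ or a constant-factor relaxation of the budget. The base $\sqrt7$ uses exponentially large costs. For polynomially bounded costs, we leave open the gap between $2^{4/3}$ and $\sqrt7$. All instances are worst-case constructions, and we make no claim about trained dictionaries.

**Conclusion.** One local dominance rule lowers the base for stable deletion on paths from 4 to $\sqrt7$. For general costs and budgets, the remaining patterns can all carry information along the path, and any further decrease in the base would refute SETH.

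## A PROOF OF THE REALIZATION LEMMA

Set $\epsilon=B^{-c}$ for a sufficiently large absolute integer $c$, and put $K^2=(1+\epsilon)^2/(2\epsilon+\epsilon^2)$. The notation $O^*$ hides a fixed power of $B$, independent of $c$. Write $[u,v]=\det(u,v)$ for $u,v\in\mathbb R^2$.

### A.1 A tridiagonal matrix from planar vectors

To each row add vertices at $\pm(B+1)$, anchors at $\pm(B+1+\epsilon)$, and a final vertex in column $\infty$, called its *pole*. A row now has $N=F+5=2k+1$ vertices.

Let $C_{r,i}$ be the capacity of the gate in row $r$ and column $i$, if it has one. Otherwise let $C_{r,i}=100B^4$. Define
$$\tilde t_{r,i}=t_{r,i}-2\epsilon\sum_{u=1}^rC_{u,i},\qquad s_r=2\epsilon\sum_{u=0}^rC_{u,\infty},$$
$$v_{r,i}=(-1)^r(1,\tilde t_{r,i}),\qquad v_{r,\infty}=(-1)^r(s_r,1).$$
All displacements and all $s_r$ are $O^*(\epsilon)$. Each anchor remains at distance exactly $\epsilon$ from its finite neighbor. Every other finite edge has length at least $1/(2B)$.

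List the vectors row by row as $v_0,\dots,v_{m+1}$. Begin with an additional pole $v_{-1,\infty}=(0,-1)$, for which $s_{-1}=0$, and end with the pole of row $R$. The path consists of the indices $1,\dots,m$.

The determinant $[v_j,v_{j+1}]$ equals the edge length for two finite vertices. It equals $1-s\tilde t$ for a pole with parameter $s$ and an anchor at $\tilde t$. All these determinants are positive. Define the symmetric tridiagonal matrix
$$J_{j,j+1}=-\frac1{[v_j,v_{j+1}]},\qquad J_{jj}=\frac{[v_{j-1},v_{j+1}]}{[v_{j-1},v_j]\,[v_j,v_{j+1}]}.$$
The linear relation among three planar vectors gives
$$J_{jj}v_j=\frac{v_{j-1}}{[v_{j-1},v_j]}+\frac{v_{j+1}}{[v_j,v_{j+1}]}.\tag{7}$$

### A.2 The Gram matrix

Form $J'$ by multiplying each anchor's diagonal entry by $(1+\epsilon)^2$. We claim that $J'\succ0$.

At a finite vertex other than an anchor, $J'_{jj}$ is the sum of the two reciprocal edge lengths. At an anchor, $J_{jj}=1/\epsilon\pm s/(1-s\tilde t)$, so $J'_{jj}=1/\epsilon+2+O^*(\epsilon)$. At a pole, $J'_{jj}=2B+2+O^*(\epsilon)$.

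Thus $h^\top J'h$ is the sum of $(h_{j+1}-h_j)^2/[v_j,v_{j+1}]$ over finite edges, plus separate blocks on the anchors and poles. Up to coefficient errors $O^*(\epsilon)$, an anchor at an end of the path contributes $2x^2$, where $x$ is its coordinate. A pole with coordinate $z$ and its two anchors contribute
$$2x^2+2y^2-2z(x+y)+(2B+2)z^2\ \ge\ x^2+y^2+2Bz^2.$$
These blocks are positive definite. The whole form vanishes only if $h$ is zero on anchors and poles and constant on the finite part of each row. This forces $h=0$ and proves the claim.

Obtain $\Gamma$ from $J'$ by scaling the diagonal to one and switching signs to make the correlations positive.

An extended mask cuts every edge meeting an anchor. The resulting factor $1+\epsilon$ exactly cancels the change in that anchor's diagonal entry. Hence $\Gamma^w$ is diagonally congruent to the matrix $J^w$ obtained from $J$ by multiplying only the cut *layout* edges by $1+\epsilon$.

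### A.3 One window

Every window consists of the indices strictly between $a$ and $b=a+N$, where $a$ and $b$ correspond to $(r-1,i)$ and $(r,i)$. Put
$$C=C_{r,i},\qquad y_j=[v_a,v_j],\qquad\delta=y_b.$$
If $i$ is finite, write $t=\tilde t_{r-1,i}$. Then $y_j=|\tilde t_j-t|$ at finite vertices of the window, and $y_j=1-s_{r-1}t$ at its pole. If $i=\infty$, then $y_j=1-s_{r-1}\tilde t_j$ throughout the window.

In both cases $y_a=0$ and $y_j>0$ for $a<j\le b$. Since the original positions are nonincreasing in $r$, we have $\delta\ge2\epsilon C$, with equality at every gate.

Let $p_j=y_jy_{j+1}/[v_j,v_{j+1}]$. Equation (7) gives $J_{jj}y_j^2=p_{j-1}+p_j$. For $h$ supported on the window, substitute $h_j=y_jf_j$ and put $f_b=0$. Then
$$h^\top J^wh=E(f)-2\epsilon\sum_{j\text{ cut}}p_jf_jf_{j+1},\qquad E(f)=\sum_{j=a+1}^{b-1}p_j(f_{j+1}-f_j)^2,\tag{8}$$
where the first sum runs over the cut layout edges inside the window.

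Write $S=\sum_{j\text{ cut}}p_j$. In every window, $S\le F(2B+3)^2\cdot2B\le25B^4$. At a gate, the formulas for $y_j$ give
$$S=\text{load}+O^*(\epsilon).\tag{9}$$
The two edges meeting a finite gate's column lie outside the window, and they also contribute zero to its load.

Set $g_j=[v_j,v_b]/y_j$. The identity
$$[v_a,v_{j+1}][v_j,v_b]-[v_a,v_j][v_{j+1},v_b]=[v_a,v_b][v_j,v_{j+1}]$$
gives $g_j-g_{j+1}=\delta/p_j$. Since $g_b=f_b=0$, Cauchy–Schwarz yields
$$f_j^2\le E(f)\sum_{l=j}^{b-1}\frac1{p_l}=\frac{g_j}{\delta}E(f).$$
At finite vertices, direct calculation gives
$$g_j=1+\frac{\delta}{\tilde t_j-t}\quad(i\text{ finite}),\qquad g_j=1-\frac{\delta\,\tilde t_j}{1-s_{r-1}\tilde t_j}\quad(i=\infty).\tag{10}$$
Thus $g_j/\delta\le1/\delta+2B$ at every layout vertex of the window. Substituting into (8),
$$h^\top J^wh\ge E(f)\,\big(1-S/C-4\epsilon BS\big).$$

In a window with no assigned capacity, $S/C\le1/4$. At a gate with load at most $C-1/B$, equation (9) gives $1-S/C\ge B^{-2}-O^*(\epsilon)$. In both cases the window is PSD. With (1), this proves the first assertion of the lemma.

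Now suppose a gate has load at least $C+1/B$. Take $f=1$ throughout its window. By (10), $p_{b-1}=\delta/g_{b-1}=2\epsilon C(1+O^*(\epsilon))$. Hence
$$h^\top J^wh=p_{b-1}-2\epsilon S\le-\epsilon/B.\tag{11}$$
This proves the second assertion.

### A.4 Rational entries

The correlations just constructed are square roots of rationals, each at least $B^{-O(1)}$. Put $\eta=\epsilon^3$. By a fixed rounding rule, replace each $\rho_j$ with a rational in $[(1-2\eta)\rho_j,(1-\eta)\rho_j]$ whose denominator is $B^{O(1)}$.

Shrinking correlations preserves every PSD window. The value in (11) increases by at most $4\eta(1+\epsilon)\sum_jp_j=O^*(\epsilon^2)$, so it remains negative.

The rounded matrix equals $\eta I+(1-\eta)\Gamma''$, where $\Gamma''$ has unit diagonal and correlations no larger than those of $\Gamma$. Its smallest eigenvalue is therefore at least $\eta$. In particular, it is the Gram matrix of unit columns. This completes the proof of Lemma 4. □

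## B PROOF OF THE PACKING LOWER BOUND

Adding a constant to $\phi$ only changes $b$, so assume $\phi>0$. Write $a=\max\phi$.

Fix a large multiple $p$ of $d$. Call a word in $\Omega^p$ *balanced* if every symbol occurs $p/d$ times. This is the largest of at most $(p+1)^d$ composition classes. There are therefore at least $2^g$ balanced words, where
$$g=\big\lfloor\log_2\big(d^p/(p+1)^d\big)\big\rfloor.$$
Fix a surjection from the balanced words onto $\{0,1\}^g$.

Given a formula of fixed clause width on $n_0$ variables, divide its variables into groups of at most $g$. Represent each group by a block of $p$ symbols, so that $n=p\lceil n_0/g\rceil$. Write $x_j=\phi(\sigma_j)$. Let $S_1$ and $S_2$ be the values of $\sum_jx_j$ and $\sum_jx_j^2$ when every block is balanced. Impose the following inequalities.

1. First, $\sum_jx_j\le S_1$.
2. For each subset $I$ of a block, $\sum_{j\in I}x_j$ is at most the sum of the $|I|$ largest values in a balanced block.
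3. For each clause, consider every balanced assignment $x^*$ to its blocks that falsifies it. Require $\langle x^*,x\rangle\le\|x^*\|^2-1$ on those blocks.

There are polynomially many inequalities, with coefficients in $[0,a]$. Add $ua$ times the original first inequality to the $u$th. Its coefficients then lie in $[ua,(u+1)a]$, so the new system is ordered. Its first row is still equivalent to inequality 1. The word with every $x_j=\min\phi$ is feasible.

Take $\psi=\Lambda\phi+\phi^2$ with $\Lambda=na^2+1$. All numbers are $O(Mn)$. We claim that the optimum is at least $\Lambda S_1+S_2$ exactly when the formula is satisfiable.

A satisfying assignment has a balanced encoding with this value. It meets inequalities 1 and 2. It meets inequalities 3 because distinct integer vectors of equal norm have inner product at most their squared norm minus one.

Conversely, a feasible word reaching this value must have $\sum_jx_j=S_1$ and $\sum_jx_j^2\ge S_2$. It therefore satisfies all the original inequalities. Sort one of its blocks into a decreasing vector $x$, and let $y$ be the sorted balanced vector. Inequalities 2 and summation by parts give $\|x\|^2\le\langle x,y\rangle$. Hence
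$$\|x-y\|^2\le\|y\|^2-\|x\|^2.$$
Summing over blocks shows that every block is balanced. Inequalities 3 then show that no clause is falsified.

Finally, $g/p\to\log_2d$ as $p\to\infty$. For $\alpha<d$, choose $p$ with $\alpha^{p/g}<2$, independently of the clause width. An algorithm running in time $\alpha^n(Mn)^{O(1)}$ would then contradict SETH. This proves Lemma 3. □

## C SMALL COSTS AND STARS

### C.1 Proof of Theorem 7

Use Lemma 3 with $\Omega=\{0,1\}$ and $\phi$ the identity. The instances of Appendix B then have an even number of variables, which we denote by $2n$. Loads are unscaled in this proof.

Take rows $0,\dots,M$, with targets at the integers $-2,\dots,n+1$ and one more at $n+2$ if parity requires it. For $1\le j\le n$, give the target at $j$ in row $r$ two non-target neighbors, at
$$j-\frac{1+\tau A_{r,2j-1}}{V}\qquad\text{and}\qquad j+\frac{1-\tau A_{r,2j}/2}{2V},$$
where $A_{0,\cdot}=0$. Positions are nonincreasing in $r$. Let $x_{rj},y_{rj}\in\{0,1\}$ indicate that these neighbors are kept. Put $\xi_{rj}=x_{rj}+2y_{rj}$. Row $r$ encodes the word
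$$\sigma^r=(1-x_{r1},\,y_{r1},\,\dots,\,1-x_{rn},\,y_{rn}).$$

The two short edges at $j$ have reciprocal lengths close to $V$ and $2V$. Every other edge contributes $O(n^2)$ to any load. Choose $1/\tau$, and then $V$, to be sufficiently large polynomials in $Mn$. For $r\ge1$ and an integer $-2\le p\le n+1$, the load at $p$ divided by $V$ is then within $1/4$ of the integer
$$L_r(p)=\sum_{j<p}\xi_{rj}(p-j)^2+\sum_{j>p}\xi_{r-1,j}(p-j)^2.$$
The load at $\infty$ divided by $V$ is within $\tau/4$ of
$$\sum_j\xi_{rj}+\tau\big(\langle A_r,\sigma^r\rangle-e_r\big),\qquad e_r=\sum_jA_{r,2j-1}.$$

There are only $O(n^6)$ polynomials of the form $Q(t)=\sum_j\xi_j(t-j)^2$ with $\xi_j\in\{0,1,2,3\}$. They can be listed in polynomial time by adding one summand at a time. Test the single word with $Q=0$ directly. For each other $Q$, apply Lemma 4 with the following capacities in rows $r\ge1$:
$$V\big(Q(p)+\tfrac12\big)\ \text{ at }p=-2,\dots,n+1,\qquad V\big(Q(\infty)+\tau(b_r-e_r+\tfrac12)\big)\ \text{ at }\infty.$$

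Every stable mask satisfies $L_r(p)\le Q(p)$ for all these $r,p$. Call a mask *tight* if equality always holds. The equalities at $p=-2,-1,0$ say that row $r-1$ has polynomial $Q$. Those at $p=2,\dots,n+1$ then give, one after another, $\xi_{rj}=\xi_{r-1,j}$. The tight masks are therefore exactly those that repeat one word with polynomial $Q$. Such a mask is stable exactly when its word is feasible in (2).

The sum $\sum_{r,p}L_r(p)$ is linear in the indicators $x,y$, with positive, polynomially bounded integer coefficients. Give each non-target vertex a cost equal to $Z$ times its coefficient. In row 0, add its coefficient in the affine function $\sum_i\psi(\sigma_i^0)$. Choose a polynomially bounded integer $Z$ greater than twice the sum of the absolute values of these added coefficients.

All costs are positive, and the profit ranges of tight masks and of other stable masks are disjoint, with tight masks higher. The optimum thus reveals whether a feasible word with polynomial $Q$ exists, and gives the best value among such words. Maximizing over $Q$ solves (2).

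Since $k=3n/2+O(1)$, a base $\alpha<2^{4/3}$ gives running time $(\alpha^{3/4})^{2n}(Mn)^{O(1)}$, with $\alpha^{3/4}<2$. This contradicts Lemma 3. □

### C.2 Proof of Proposition 8

Deciding whether exactly $s$ of the positive integers $a_1,\dots,a_n$ sum to a given $t$ is W[1]-hard in $s$ (Downey and Fellows, 1995). Choose an integer $Z>t+\sum_ja_j$, and put
$$c_j=Z+a_j,\qquad C=sZ+t,\qquad k=s+1.$$
A set has total cost $C$ exactly when it is a solution. Any $k$ items have total cost greater than $C$.

Set $\Lambda=10\sum_jc_j$ and $K^2=\Lambda/(\Lambda-1)$. Make the center of a star the target. Give leaf $j$ cost $c_j$ and a positive rational correlation $\rho_j$ with the center, chosen so that
$$\big|\Lambda(C+\tfrac12)\rho_j^2-c_j\big|\le\frac1{10n}.$$
Since $\sum_j\rho_j^2<1$, this defines a positive definite Gram matrix.

For a star, Theorem 4 of Anonymous (2027) says that stability is equivalent to $K^2\Gamma-W\Gamma W$ being PSD on the center together with any set $I$ of at most $k$ leaves. By a Schur complement, the condition is
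$$\Lambda\sum_{j\in I,\ w_j=0}\rho_j^2+\sum_{j\in I,\ w_j=1}\rho_j^2\le1.$$
After multiplication by $C+\frac12$, the left side is within $1/4$ of the total cost of the kept leaves in $I$. Since any $k$ leaves cost more than $C$, a mask is stable exactly when its profit is at most $C$. The optimal profit equals $C$ exactly when the subset-sum instance has a solution. □
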